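\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title{The Welfare Limit of Differentially Private Energy Trading in Large Standalone Markets with Convex Prosumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
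\maketitle

\begin{abstract}
This paper determines how much welfare a large peer-to-peer energy market can keep if it must balance exactly, respect private device limits, and be differentially private against coalitions. A trusted coordinator serves $n$ prosumers over a fixed number $T$ of periods. Each prosumer has a convex feasible set containing the zero trade and a concave valuation, with uniformly bounded size and Lipschitz constant. Types are drawn independently from an arbitrary distribution, coalitions contain a fraction $\tau$ of the prosumers, $\eps\le1$ is fixed, and $\delta=n^{-c}$ with $c>T$. We identify a subspace $V_\tau$ of trades and prove that, for all but at most $T$ values of $\tau$, the best achievable welfare per prosumer converges to the social optimum restricted to $V_\tau$. The upper bound holds even if incentives are ignored. It is attained by a mechanism that does not know the distribution. At every profile, this mechanism balances energy and money exactly, protects bills as well as trades, and leaves no truthful prosumer worse off. Truthful reporting is a dominant strategy for risk-neutral prosumers to whom an infeasible schedule is infinitely costly. We also bound the total welfare loss by $\tilde O(\sqrt n)$ in every market whose gains from trade and coalition-robust flexibility are linear in $n$. The constants are large, so the welfare guarantees are of asymptotic interest.
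\end{abstract}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{H}{ouseholds} with solar panels, batteries and flexible loads can gain by trading energy with one another. To find the efficient trades, a peer-to-peer (P2P) market needs each prosumer's costs and device limits. These data show when a family is at home, whether it owns an electric vehicle, and how much storage it has. A prosumer may wish to hide them from its neighbours, and may also profit from misreporting them.

Both problems are hardest in a standalone community. There is no outside supplier to absorb an energy mismatch and no sponsor to cover a deficit. Noise added to one schedule must be taken up by other households, within limits that are themselves private. A payment that rewards honesty must appear on other households' bills, where it can leak information.

Cao and Chen \cite{cao} asked for a trading mechanism for such a community that is differentially private, accounts for strategic prosumers, and approaches the social optimum. They add Laplacian noise to the parameters of the intercept function bidding game of \cite{chen}, and show privacy and convergence in expectation to its Nash equilibrium. Their model has one period, quadratic costs and no device limits. The prosumers are assumed to feed their true demands into the algorithm, and the social cost of the noise is studied numerically. It is therefore left open when the social optimum can be approached. We settle this question in the large-market limit for general convex prosumers served by a trusted coordinator, except at finitely many critical coalition fractions.

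\subsection{Related Work}
Private allocation is usually studied under joint differential privacy \cite{dmns,kearns}, which protects each participant against all the others together. Hsu \emph{et al.} \cite{hsu} solve separable convex programs in this model with approximate truthfulness and small violations of the coupling constraints. Sharper bounds appear in \cite{huangzhu,chenchua}, and Huang and Zhu \cite{huangzhu} also obtain exact truthfulness for packing problems. A packing constraint can be met by leaving some supply unused, but a balance equation cannot. Accordingly, the private call auctions of Diana \emph{et al.} \cite{diana} need an operator who holds inventory. They observe that this is unavoidable under joint privacy.

The closest work is by Kannan \emph{et al.} \cite{kannan}, on barter in which each agent owns one item. They prove that joint privacy is incompatible with asymptotically efficient voluntary exchange, and give an exactly balanced mechanism that is private against a single observer. They propose privacy against coalitions of intermediate size as a subject for future work. We use their notion.

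Private and exactly truthful mechanisms for choosing a common outcome are given in \cite{huangkannan,chong}. In two-sided markets, efficiency, truthfulness, voluntary participation and budget balance conflict even without privacy \cite{ms}. McAfee \cite{mcafee} overcomes this asymptotically for one good and unit traders. Segal-Halevi \emph{et al.} \cite{mida} do so for several indivisible goods, assuming gross substitutes and single-good sellers. Their mechanism is truthful for every outcome of its randomization, whereas ours is truthful in expectation. Table~\ref{tab} compares the guarantees. We know of no earlier mechanism that combines all of them, and of no earlier characterization of the welfare achievable under coalition privacy with private feasible sets.

\begin{table}[t]
\centering
\caption{Comparison with Earlier Mechanisms}\label{tab}
\begin{tabular}{c|lcccl}
\hline
Ref. & Participants & Exact clearing & Exactly truthful & Zero net payments & Private against\\ \hline
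\cite{cao} & one period, quadratic, no limits & $\checkmark$ & $\times$ & $\checkmark$ & all others\\
\cite{hsu} & convex, many resources & $\times$ & $\times$ & $\times$ & all others\\
\cite{huangzhu} & buyers of a public supply & $\times$ & $\checkmark$ & $\times$ & all others\\
\cite{diana} & one good, unit traders & $\times$ & $\times$ & $\times$ & all others\\
\cite{kannan} & unit barter & $\checkmark$ & not claimed & no money & one observer\\
\cite{mida} & substitutes, single-good sellers & $\checkmark$ & $\checkmark$ & $\checkmark$ & no guarantee\\ \hline
This paper & convex, many periods & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\tau n$ prosumers\\ \hline
\end{tabular}
\end{table}

Our construction uses several known ideas. Prices are protected by objective perturbation \cite{cms,kst} inside a Vickrey--Clarke--Groves (VCG) auction. Part of each payment is replaced by an unbiased random estimate, as in \cite{aptt}. Designated agents absorb imbalances, as in \cite{cordoba}, and their shares are hidden by noise that sums to zero, as in private averaging \cite{gopa}. A subspace is learned by sample-and-aggregate \cite{nrs}; see also \cite{singhal}. Automated market makers for energy, backed by the main grid, are studied in \cite{fabi}. Ours has to be backed by the prosumers themselves.

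\subsection{Contribution and Organization}
There are two main contributions, both for the model of Section~\ref{sec:model}.
\begin{enumerate}
\item \emph{The Welfare Limit.} Suppose that types are i.i.d.\ and $\delta=n^{-c}$ with $c>T$. If at most a fraction $\tau$ of the prosumers can trade in some direction, an inference attack closes that direction. This can immobilize further devices and close further directions. The process ends at a subspace $V_\tau$. For noncritical $\tau$, we prove that nothing else is lost in the limit, even when truthfulness, voluntary participation and budget balance are also required (Theorem~\ref{thm:limit}).
\item \emph{A Private, Truthful and Exactly Balanced Mechanism.} We construct a mechanism with all these properties at every profile. Its total loss is $\tilde O(\sqrt n)$ when flexibility and gains from trade are linear in $n$ (Theorem~\ref{thm:mech}). The main new tool is a reserve rule derived from the Wills functional of convex geometry. One potential function gives a smooth dispatch inside any convex set, a capacity payment that makes withholding unprofitable, and enough curvature for the other reserves to hide any one prosumer.
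\end{enumerate}
Section~\ref{sec:game} presents the market and the attack. Section~\ref{sec:alg} gives the mechanism and the theorems. Section~\ref{sec:case} works out two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\emph{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, and $(x)_+=\max\{x,0\}$. For a compact convex set $X$, let $h_X(u)=\max_{x\in X}u^\top x$ and $\bar h_X(u)=\max_{x\in X}|u^\top x|$. We write $h_i,\bar h_i$ when $X=X_i$. The set $\cE$ consists of the $2T$ signed coordinate vectors of $\R^T$, and $\mathbf I$ is the identity matrix. The notation $\tilde O$ hides logarithmic factors.

\section{Peer-to-peer Energy Trading Game}\label{sec:game}

\subsection{Mathematical Model}\label{sec:model}
The prosumers are indexed by $\cI=\{1,\dots,n\}$. Prosumer $i$ receives a net purchase $q_i\in\R^T$ and pays a bill $p_i\in\R$. Its private \emph{type} is a pair $(X_i,v_i)$:
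\begin{itemize}
\item The feasible set $X_i$ is a compact convex subset of the unit ball, with $0\in X_i$. It may have empty interior.
\item The valuation $v_i:X_i\to\R$ is concave and $1$-Lipschitz, with $v_i(0)=0$. It is the cost saved relative to not trading.
\end{itemize}
This covers convex generation limits, ramp limits and storage dynamics. Network constraints are not modelled. Device limits are hard, so we put $v_i=-\infty$ outside $X_i$. Each prosumer maximizes the expectation of its utility $v_i(q_i)-p_i$.

The \emph{welfare} is $\sum_iv_i(q_i)$. For a subspace $V\subseteq\R^T$, let
\begin{equation}
\OPT(V)=\max\Big\{\sum_iv_i(q_i):\ q_i\in X_i\cap V,\ \sum_iq_i=0\Big\}.
\end{equation}
The social optimum is $\OPT=\OPT(\R^T)$.

The prosumers simultaneously report types to a trusted coordinator. It runs a randomized mechanism, publishes some information, and sends $(q_i,p_i)$ to prosumer $i$ alone. This assumes more trust than the distributed algorithm of \cite{cao}. Reports are not verified.

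\begin{definition}[Market Requirements]
The following are required at every profile of reports.
\begin{itemize}
\item[P1] \emph{Feasibility.} Almost surely, $\sum_iq_i=0$ and each $q_i$ lies in the reported set.
\item[P2] \emph{$(\eps,\delta)$-privacy against $t$ prosumers} \cite{kannan}. Fix any coalition $C$ with $|C|\le t$. Its view consists of $(q_j,p_j)_{j\in C}$ and all published information. If the report of one prosumer outside $C$ is replaced by any other type, the two laws of the view satisfy $\PP[S]\le e^\eps\PP'[S]+\delta$ for every event $S$.
\item[P3] \emph{Budget balance.} Almost surely, $\sum_ip_i=0$.
\item[P4] \emph{Voluntary participation.} A truthful prosumer almost surely has nonnegative utility.
\item[P5] \emph{Truthfulness.} Whatever the others report, a prosumer maximizes its expected utility by reporting its true type.
\end{itemize}
\end{definition}

\subsection{Flexibility and Tradable Subspaces}
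The flexibility of a group $\cG$ against $t$ prosumers is
\begin{equation}\label{eq:fl}
\fl_t(\cG)=\min_{\|u\|=1}\min\Big\{\sum_{j\in\cG}h_j(u),\ \min_{|C|\le t}\sum_{j\in\cG\setminus C}\bar h_j(u)\Big\}.
\end{equation}
The first term measures the imbalance that the group can absorb. In particular, $\sum_{j\in\cG}X_j$ contains the centred ball of radius $\fl_0(\cG)$. The second term measures the freedom of movement outside a coalition. Changing one type changes $\fl_t$ by at most one, and shrinking a feasible set cannot increase it.

For large markets, let $(X,v)$ be a random type with distribution $\cD$, and let $\tau\in(0,1)$.

\begin{definition}[Tradable Subspace]\label{def:trade}
A nonzero vector $u$ in a subspace $U$ is \emph{blocked in $U$} if either
\begin{enumerate}
\item[(i)] $h_{X\cap U}(u)=0$ almost surely, or
\item[(ii)] $\PP[X\cap U\not\subseteq u^\perp]\le\tau$.
\end{enumerate}
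A subspace with no blocked vector is \emph{$\tau$-tradable}.
\end{definition}

Observe that
\begin{equation}\label{eq:perp}
V\subseteq U,\quad V\text{ tradable},\quad u\text{ blocked in }U\quad\Longrightarrow\quad u\perp V,
\end{equation}
since otherwise the projection of $u$ onto $V$ would be blocked in $V$. Hence the sum of two tradable subspaces is tradable, and there is a largest one, denoted by $V_\tau$. By \eqref{eq:perp}, it is reached in at most $T$ steps by starting from $U_0=\R^T$ and setting
\begin{equation}\label{eq:chain}
U_r=U_{r-1}\cap u_r^\perp,
\end{equation}
where $u_r$ is any vector blocked in $U_{r-1}$.

The subspace $V_\tau$ shrinks as $\tau$ grows. It is therefore locally constant except at no more than $T$ values of $\tau$, which we call \emph{critical}. For $n$ independent types, $\E\,\OPT(V)$ is superadditive in $n$, so the limit $\opt(V)=\lim_n\E\,\OPT(V)/n$ exists.

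\subsection{Adversarial Inference Model}
Suppose that a coalition contains everyone who can trade in direction $u$, except prosumer $i$. It can add up its own trades and read off $u^\top q_i$ from the balance equation. This observation underlies the impossibility results of \cite{kannan,diana}. With several periods, the attack can be iterated.

\begin{proposition}\label{prop}
Let a mechanism satisfy P1 and P2 with $\eps\le1$. Let $U_0=\R^T,U_1,\dots,U_d$ be given by \eqref{eq:chain} for some vectors $u_1,\dots,u_d$. Consider a profile such that, for each $r\le d$, either
\begin{enumerate}
\item[(i)] $h_{X_j\cap U_{r-1}}(u_r)=0$ for all $j$, or
\item[(ii)] $X_j\cap U_{r-1}\not\subseteq u_r^\perp$ for at most $t+1$ prosumers $j$.
\end{enumerate}
Then all trades lie in $U_d$ with probability at least $1-(5n)^d\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. For the all-but-one adversary of \cite{cao}, condition (ii) always holds. Once device limits are private and $\delta$ is small, that adversary rules out essentially all trade.

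\section{Privacy-preserving Truthful Market Clearing}\label{sec:alg}

\subsection{Algorithm Design}
The prosumers are divided at random into three groups. Almost all of them belong to a \emph{main group} $\cB$ and trade at a common price with a vanishing fee. A small \emph{funding group} $\cA$ trades with a larger fee. Each of these two auctions includes a virtual bidder whose random position hides the real bids. A small \emph{reserve group} $\cR$ physically takes over the virtual positions and receives the net revenue.

\subsubsection{Parameters and noise}
The inputs are $n$, $T$, an integer $0\le t\le n$, privacy parameters $\eps\in(0,1]$ and $\delta\in(0,1)$, and a design parameter $\gamma\in(0,1]$. Put
\begin{gather}
\eps_0=\frac{\eps}{20},\quad \delta_0=\frac{\delta}{40},\quad L=T+\ln\frac n{\delta_0},\quad K=\Big\lceil\frac{10^3T}{\gamma}\Big\rceil,\quad
k=\Big\lceil K^3\sqrt{\frac n{\eps_0}}+\frac{K^{18}L^2}{\eps_0^2}\Big\rceil,\label{eq:par}\\
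m=K^7k,\quad a=\frac k{K^9},\quad \ell=\frac1{2a\eps_0},\quad N=\frac{6L}{\eps_0},\quad \beta=K^6,\quad \sigma=\frac1{4\sqrt L}.
\end{gather}
The powers of $K$ are chosen to make the proofs easy to check and are not optimized.

A \emph{clipped Laplacian} in $\R$ or $\R^T$ is drawn with density proportional to $\exp(-\eps_0\|\cdot\|/3)$ and reset to zero if its norm exceeds $N$. For a number $f$, let $\low(f)=f-N-Z$, where $Z$ is a fresh scalar clipped Laplacian. Thus $f-2N\le\low(f)\le f$.

\subsubsection{The auction}
Given a fee rate $\rho>0$, define
\begin{equation}
g_i(\lambda)=\max_{x\in X_i}\Big\{v_i(x)-\frac\rho2\|x\|^2-\lambda^\top x\Big\}\ge0,
\end{equation}
and let $x_i(\lambda)$ be the maximizer. The virtual bidder demands $-a\lambda-Z$. This is the intercept bid of \cite{chen,cao} with a random intercept.

\begin{algorithm}[ht]
\caption{Auction for a group $\cG$ with fee rate $\rho$ and threshold $F\in[-\infty,\infty)$}\label{alg:1}
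\begin{algorithmic}[1]
\STATE Draw a clipped Laplacian $Z\in\R^T$. Let $\lambda$ minimize
\[G(\lambda)=\sum_{i\in\cG}g_i(\lambda)+\frac a2\|\lambda\|^2+Z^\top\lambda.\]
Let $W$ be the minimum, and let $W_{-i}$ be the minimum of $G-g_i$.
\STATE Publish $\lambda$ and $s=W-F$. If $s\le0$, the auction \emph{fails}, and no trades or payments are made.
\STATE Assign $q_i=x_i(\lambda)$ and charge $v_i(q_i)-\min\{g_i(\lambda),(s-\ell)_+\}$ to each $i\in\cG$.
\STATE Choose one $i\in\cG$ uniformly. Pay it the prize $4\ell|\cG|$ with probability $(\min\{s,\ell\}+r_i)/(4\ell)$, where
\[r_i=\min\{W-W_{-i},(s-\ell)_+\}-\min\{g_i(\lambda),(s-\ell)_+\}.\]
\end{algorithmic}
\end{algorithm}

The corrections $r_i$ are needed for exact truthfulness, but they depend on other prosumers' data. Step 4 pays all of them in expectation while revealing only one nearly uninformative bit.

\subsubsection{The reserve rule}
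For a feasible set $X$, define
\begin{equation}\label{eq:H}
H_X(y)=\ln\Big[\Big(\frac\beta{2\pi}\Big)^{T/2}\int_{\R^T}\exp\Big(y^\top w-\frac\beta2\,\mathrm{dist}(w,X)^2\Big)dw\Big]-\frac{\|y\|^2}{2\beta},
\end{equation}
and write $H_j=H_{X_j}$. At $y=0$, the bracket is Hadwiger's integral formula for the Wills functional of a dilate of $X$ \cite{wills,hadwiger}. We will see that $\nabla H_X$ always lies in $X$.

Let $z$ be the total net purchase in the two auctions. For $j\in\cR$, draw independent vectors $\xi_j\sim\mathcal N(0,\sigma^2\mathbf I)$. Reset to zero every $\xi_j$ of norm greater than one, \emph{except the longest}. The reserve schedules are
\begin{equation}\label{eq:dispatch}
q_j=\nabla H_j(y+\xi_j),\qquad\text{where $y$ solves}\quad z+\sum_{j\in\cR}\nabla H_j(y+\xi_j)=0.
\end{equation}
The one unclipped vector ensures that any overstatement of capacity is called upon with positive probability.

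Let $y_{-j}$ solve the same equation with $X_j$ replaced by $\{0\}$. The capacity payment is
\begin{equation}\label{eq:cap}
P_j=K\,\E_\xi\sum_{u\in\cE}H_j(y_{-j}+\xi_j+u),
\end{equation}
where the expectation is over all of $\xi$, with $z$ fixed. Let $R$ be the revenue of the two auctions, net of prizes. Draw independent $\chi_j\sim\mathcal N(0,\sigma^2)$, each reset to zero if $|\chi_j|>1$. The reserve bills are given by
\begin{equation}\label{eq:bill}
-p_j=P_j+\chi_j+\frac1{|\cR|}\Big(R-\sum_{l\in\cR}(P_l+\chi_l)\Big).
\end{equation}

Algorithm~\ref{alg:2} assembles these parts. To \emph{close} the market means to stop with all trades and bills equal to zero. Otherwise the market is \emph{open}.

\begin{algorithm}[ht]
\caption{Private and truthful market clearing}\label{alg:2}
\begin{algorithmic}[1]
\STATE Collect the reports. If $n<K^8k$, close.
\STATE Partition $\cI$ uniformly into $\cA,\cR_0,\cB_0$, with $|\cA|=m$ and $|\cR_0|=k$. Put $t_0=\lfloor tk/n+\gamma k/8\rfloor$.
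\STATE Close unless $\low(\fl_{t_0}(\cR_0))\ge\gamma k/2$ and $\low(\fl_0(\cB_0))\ge\gamma n/2$.
\STATE Run Algorithm~\ref{alg:1} on $\cA$ with $\rho=\gamma/4$ and $F=\gamma m/8+N+Z'$, where $Z'$ is a scalar clipped Laplacian. If it fails, close.
\STATE Move a uniformly chosen member of $\cB_0$ to $\cR_0$. Call the resulting groups $\cB$ and $\cR$.
\STATE Run Algorithm~\ref{alg:1} on $\cB$ with $\rho=T/(a\eps_0)$ and $F=-\infty$.
\STATE Schedule and pay the group $\cR$ by \eqref{eq:dispatch}--\eqref{eq:bill}.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Properties}
The first theorem makes no distributional assumption.

\begin{theorem}\label{thm:mech}
In the model of Section~\ref{sec:model}, Algorithm~\ref{alg:2} satisfies P1--P5 at every profile. If the reports are truthful and satisfy
\begin{equation}\label{eq:liquid}
\fl_t(\cI)\ge\gamma n\qquad\text{and}\qquad\OPT\ge\gamma n,
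\end{equation}
then
\begin{equation}
\OPT-\E\sum_iv_i(q_i)\le K^8k\le\mathrm{poly}\Big(\frac T\gamma\Big)\Big(\sqrt{\frac n\eps}+\frac{\ln^2(2n/\delta)}{\eps^2}\Big).
\end{equation}
\end{theorem}

Supporting lemmas are in Appendix~\ref{app:lem}, and the proof is in Appendix~\ref{app:mech}. The coalition size enters the welfare bound only through \eqref{eq:liquid}. By P3, all the welfare goes to the prosumers. The next theorem removes assumption \eqref{eq:liquid} for random markets and gives a matching upper bound.

\begin{theorem}\label{thm:limit}
In the model of Section~\ref{sec:model}, fix $T$, $\eps\in(0,1]$, $c>T$ and $\tau\in(0,1)$. Put $t=\lfloor\tau n\rfloor$ and $\delta=n^{-c}$. Let the types be i.i.d.\ from a distribution $\cD$ for which $\tau$ is not critical, and let welfare be evaluated at truthful reports.
\begin{enumerate}
\item[(a)] Every sequence of mechanisms satisfying P1 and P2, even one designed for $\cD$, has
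\[\limsup_{n\to\infty}\frac1n\E\sum_iv_i(q_i)\le\opt(V_\tau).\]
\item[(b)] There is a sequence of mechanisms, not depending on $\cD$, that satisfies P1--P5 at every profile and has
\[\lim_{n\to\infty}\frac1n\E\sum_iv_i(q_i)=\opt(V_\tau).\]
\end{enumerate}
In particular, the social optimum per prosumer can be approached if and only if $\opt(V_\tau)=\opt(\R^T)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The mechanism in (b) learns $V_\tau$ privately from about $\sqrt n$ prosumers and then runs Algorithm~\ref{alg:2} inside that subspace.

\section{Case Studies}\label{sec:case}
We evaluate Theorem~\ref{thm:limit} analytically in two communities.

\subsection{Quadratic Costs in One Period}
Take the prosumers of \cite{cao}, with demands $d_i$ and production costs $c_i(d_i-q)^2$, and restrict trades to $X_i=[-1,1]$. Then $v_i(q)=c_id_i^2-c_i(d_i-q)^2$. Assume that the pairs $(c_i,d_i)$ are i.i.d.\ and bounded, with units chosen to make $v_i$ $1$-Lipschitz. Here $\fl_t(\cI)=n-t$, and $V_\tau=\R$ for every $\tau<1$. The social optimum is therefore approached against coalitions of any fixed fraction below one. The guarantee protects demands, costs and device limits together.

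\subsection{Storage and Cascading Closure}
Let the two periods be day and night. Suppose that 60\% of the prosumers can buy or sell only by day, and 20\% only by night. The other 20\% own batteries, with feasible set $\{(x,-x):|x|\le1/\sqrt2\}$. Definition~\ref{def:trade} gives
\[
V_\tau=\begin{cases}\R^2,&\tau<0.4,\\ \R\times\{0\},&0.4\le\tau<0.6,\\ \{0\},&\tau\ge0.6.\end{cases}
\]
For $\tau<0.4$, privacy costs nothing in the limit. For $0.4<\tau<0.6$, exactly the gains among the day traders survive. At $\tau=0.7$, no welfare survives, although 80\% of the prosumers can trade by day. The night market closes first, which immobilizes the batteries. The remaining day traders are then too few to hide one another.

\section{Conclusion}\label{sec:con}
For large standalone markets of i.i.d.\ convex prosumers with a trusted coordinator, and for the privacy parameters of Theorem~\ref{thm:limit}, we have found the welfare limit at every noncritical coalition fraction. Two findings follow.
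\begin{enumerate}
\item Which trades survive depends only on the feasible sets and the coalition fraction. It does not depend on the valuations or on the fixed value of $\eps\le1$.
\item Truthfulness, voluntary participation, budget balance and private bills cause no further loss per prosumer in the limit.
\end{enumerate}
We have not shown that the rate $\sqrt n$ is optimal, and we make no claim of computational efficiency. The constants are far too large for real communities. Practical constants, finite penalties for non-delivery, network constraints and removal of the trusted coordinator remain to be studied.

\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Let $\pi_r$ be the supremum, over profiles satisfying the hypothesis, of the probability that some trade lies outside $U_r$. Then $\pi_0=0$. Fix such a profile and an index $r\ge1$.

In case (i), if all trades lie in $U_{r-1}$, then the numbers $u_r^\top q_j$ are nonpositive and sum to zero. So all trades lie in $U_r$.

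In case (ii), let $C$ be the set of at most $t+1$ prosumers specified there. For $i\in C$, let $S_i$ be the event $\sum_{j\in C\setminus\{i\}}u_r^\top q_j\ne0$. When all trades lie in $U_{r-1}$, this sum equals $-u_r^\top q_i$. Now replace $X_i$ by $\{0\}$. The new profile also satisfies the hypothesis, so it gives $S_i$ probability at most $\pi_{r-1}$. By P2, the original profile gives $S_i$ probability at most $3\pi_{r-1}+\delta$. If all trades lie in $U_{r-1}$ and no $S_i$ occurs, then all trades lie in $U_r$.

Hence $\pi_r\le\pi_{r-1}+n(3\pi_{r-1}+\delta)$, and induction gives $\pi_r\le(5n)^r\delta$. \hfill$\square$

\section{Lemmas on the Auctions and the Reserve Rule}\label{app:lem}
If $n<K^8k$, Theorem~\ref{thm:mech} is trivial because $\OPT\le n$. In this appendix and the next, we assume $n\ge K^8k$. Put $\mu=k/K^6$ and $\Theta=1+3T\ln K$. We use the following consequences of the definitions without comment:
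\begin{gather*}
\gamma\ge10^3T/K,\quad \ln K\le K/100,\quad \Theta\le K^2/10^4,\quad \mu\ge K^{12},\\
N\le k/K^{17},\quad N^2\le a,\quad n/\eps_0\le k^2/K^6,\quad m\le n/K.
\end{gather*}
Both fee rates lie in $[T/(a\eps_0),1]$.

\begin{lemma}\label{lem:auction}
Fix $Z$ and $F$ in Algorithm~\ref{alg:1}.
\begin{enumerate}
\item[(a)] The trades $x_i(\lambda)$ maximize
\[J(x)=\sum_{i\in\cG}\Big(v_i(x_i)-\frac\rho2\|x_i\|^2\Big)-\frac1{2a}\Big\|\sum_{i\in\cG}x_i-Z\Big\|^2,\]
and the maximum is $W$. Moreover,
\begin{equation}\label{eq:clear}
\sum_ix_i(\lambda)=a\lambda+Z,\qquad W=\sum_i\Big(v_i(x_i(\lambda))-\frac\rho2\|x_i(\lambda)\|^2\Big)-\frac a2\|\lambda\|^2.
\end{equation}
\item[(b)] We have $0\le r_i\le\eps_0\ell$, and $r_i=0$ if $s\le\ell$.
\item[(c)] Truthful reporting gives nonnegative utility at every outcome and maximizes expected utility.
\end{enumerate}
\end{lemma}

\emph{Proof.} (a) By strong concavity, $g_i$ is convex with $1/\rho$-Lipschitz gradient $-x_i(\lambda)$. The equation $\nabla G(\lambda)=0$ gives \eqref{eq:clear}, and hence $J(x(\lambda))=W$. For any $x$, apply $-\|w\|^2/(2a)\le a\|\lambda\|^2/2-\lambda^\top w$ with $w=\sum_ix_i-Z$. This gives $J(x)\le G(\lambda)=W$.

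(b) The function $G-g_i$ is $a$-strongly convex, and its gradient at $\lambda$ is $x_i(\lambda)$. Therefore
\[0\le W-g_i(\lambda)-W_{-i}\le1/(2a)=\eps_0\ell,\]
which implies the claim.

(c) If the auction succeeds, a truthful prosumer obtains $\min\{g_i(\lambda),(s-\ell)_+\}\ge0$ and possibly a prize. Now let $i$ report any type, and mark the resulting quantities with hats. Its expected prize is $\min\{\hat s,\ell\}+\hat r_i$. If the auction succeeds, its expected utility is thus
\begin{align*}
&v_i(\hat q_i)-\hat v_i(\hat q_i)+\min\{\hat s,\ \ell+\hat W-W_{-i}\}\\
&\qquad=J(\hat q)-\max\{F,W_{-i}-\ell\}\ \le\ W-\max\{F,W_{-i}-\ell\}.
\end{align*}
Here $J$ and $W$ use the true type of $i$, and $W_{-i}$ does not depend on its report. If $W>F$, truthful reporting attains the right side, which is nonnegative and so also at least the utility of a failed auction. If $W\le F$, the right side is nonpositive and truthful reporting gives zero. \hfill$\square$

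\begin{lemma}\label{lem:sure}
If Algorithm~\ref{alg:2} reaches Step 7, then both auction prices satisfy $\|\lambda\|\le\sqrt2K^8$. Moreover, $\|z\|\le\gamma k/8$ and $R\ge K^4k$.
\end{lemma}

\emph{Proof.} In the funding auction, $W>F\ge\gamma m/8$. By \eqref{eq:clear}, $\|\lambda\|\le\sqrt{2m/a}=\sqrt2K^8$. In the main auction, $\fl_0(\cB)\ge\gamma n/2-1$ and $g_i(\lambda)\ge h_i(-\lambda)-3/2$. Hence
\[n\ge G(0)\ge G(\lambda)\ge(\gamma n/2-1-N)\|\lambda\|-3n/2,\]
so $\|\lambda\|\le10/\gamma\le K$. By \eqref{eq:clear}, $\|z\|\le2(\sqrt2K^8a+N)\le4k/K\le\gamma k/8$.

Each charge is at least $\lambda^\top q_i+\rho\|q_i\|^2/2$. In either auction,
\[\lambda^\top\sum_iq_i=a\|\lambda\|^2+\lambda^\top Z\ge-N^2/(4a)\ge-1.\]
In the funding auction, $\sum_i\|q_i\|\ge\sum_iv_i(q_i)\ge W\ge\gamma m/8$. By Cauchy--Schwarz, its fees total at least $\gamma^3m/512\ge10^6K^4k$. The two prizes total at most $4\ell n\le2K^3k$. Thus $R\ge K^4k$. \hfill$\square$

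\begin{lemma}\label{lem:wills}
For every feasible set $X$, the function $H=H_X$ is smooth and convex, and has the following properties.
\begin{enumerate}
\item[(a)] $0\le h_X\le H\le h_X+\Theta$, and $\nabla H(y)\in X$ for all $y$.
\item[(b)] $0\preceq\nabla^2H\preceq2\mathbf I$, and $\nabla^2H$ is $8$-Lipschitz.
\item[(c)] If $\|y\|\le K^2/100$ and $\|u\|=1$, then $u^\top\nabla^2H(y)u\ge\bar h_X(u)^2/K^4-1/K^6$.
\item[(d)] If $\hat X\subseteq X$ is a feasible set, then $\Delta=H_X-H_{\hat X}\ge0$. Whenever $\|y-y_0\|\le1/(2\sqrt T)$,
\[\|\nabla\Delta(y)\|\le45\sqrt T\sum_{u\in\cE}\Delta(y_0+u).\]
\end{enumerate}
\end{lemma}

\emph{Proof.} The integrand in \eqref{eq:H} has Gaussian tails, which justifies differentiation under the integral and integration by parts. Substituting $w+y/\beta$ for $w$ gives
\[e^{H(y)}=\Big(\frac\beta{2\pi}\Big)^{T/2}\int\exp\Big(\max_{x\in X}\Big\{y^\top x-\frac\beta2\|w-x\|^2\Big\}\Big)dw.\]
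The exponent is convex in $y$, so $H$ is convex by H\"older's inequality.

(a) Fixing $x$ to be a maximizer of $y^\top x$ gives $H\ge h_X$. The exponent is at most $h_X(y)-(\|w\|-1)_+^2\le h_X(y)+1-\|w\|^2/2$. This gives $H\le h_X+1+\frac T2\ln\beta=h_X+\Theta$.

Let $w$ be random, with density proportional to the integrand of \eqref{eq:H}. Let $\Pi$ be the projection onto $X$. The gradient of the log density is $y-\beta(w-\Pi w)$, and it has mean zero. Hence
\begin{equation}\label{eq:grad}
\nabla H(y)=\E w-y/\beta=\E\,\Pi w\in X.
\end{equation}

(b) Differentiating both expressions in \eqref{eq:grad} gives $\nabla^2H=\mathrm{Cov}(w)-\mathbf I/\beta=\mathrm{Cov}(\Pi w,w)$. Let $\varsigma$ be the standard deviation of $u^\top w$, for a unit vector $u$. Since $\|\Pi w\|\le1$,
\[u^\top\nabla^2Hu=\varsigma^2-1/\beta\le\varsigma.\]
So $\varsigma\le2$ and $\nabla^2H\preceq2\mathbf I$. The third derivative in unit directions $u_1,u_2,u_3$ is the mean of the product of the centred versions of $u_1^\top\Pi w$, $u_2^\top w$ and $u_3^\top w$. The first factor is bounded by $2$, so Cauchy--Schwarz bounds the derivative by $8$.

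(c) The density of $w$ is log-concave, and hence so is that of $u^\top w$. We use the following tail bound \cite[Lemma 5.17]{lv}: a real log-concave variable $Y$ with $\E Y^2=1$ satisfies $\PP[|Y|>x]\le e^{1-x}$ for all $x\ge0$. Integrating it gives $\E e^{|Y|/2}\le1+e<e^2$. With $r=1/(2\varsigma)$, it follows that
\[H(y\pm ru)-H(y)\mp ru^\top\nabla H(y)+\frac{r^2}{2\beta}=\ln\E e^{\pm ru^\top(w-\E w)}\le2.\]
Adding the two inequalities gives $H(y+ru)+H(y-ru)\le4+2H(y)$. By (a), the left side is at least $r\bar h_X(u)-\|y\|$, and $H(y)\le\|y\|+\Theta$. Hence
\[r\bar h_X(u)\le4+3\|y\|+2\Theta\le K^2/2.\]
So $\varsigma\ge\bar h_X(u)/K^2$, which proves (c).

(d) We have $\Delta\ge0$ because $\mathrm{dist}(w,X)\le\mathrm{dist}(w,\hat X)$. Put
\[\Delta^*=\sum_{u\in\cE}\Delta(y_0+u),\qquad Q(x)=H_X(x)+\frac{\|x-y_0\|^2}{2\beta},\qquad D=e^Q(1-e^{-\Delta}).\]
By \eqref{eq:H}, $D(x)$ is a positive constant times
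\[\int e^{x^\top(w-y_0/\beta)}\Big(e^{-\beta\,\mathrm{dist}(w,X)^2/2}-e^{-\beta\,\mathrm{dist}(w,\hat X)^2/2}\Big)dw.\]
So $D$ is nonnegative and convex. Since $H_X$ is $1$-Lipschitz, $Q(y_0+u)\le Q(y)+2$ for $u\in\cE$. Thus $D\le e^{Q(y)+2}\Delta^*$ at the points $y_0+u$, and therefore on their convex hull. This hull contains the ball of radius $1/(2\sqrt T)$ about $y$. Convexity and nonnegativity now give $\|\nabla D(y)\|\le2\sqrt Te^{Q(y)+2}\Delta^*$.

Finally, $\nabla D=D\nabla Q+e^{Q-\Delta}\nabla\Delta$, and both $\nabla Q(y)$ and $\nabla\Delta(y)$ have norm at most $2$. At the point $y$ we obtain
\[e^{-\Delta}\|\nabla\Delta\|\le(2\sqrt T+2)e^2\Delta^*,\qquad(1-e^{-\Delta})\|\nabla\Delta\|\le2De^{-Q}\le2e^2\Delta^*.\]
Their sum proves (d), because $6e^2<45$. \hfill$\square$

Let $\cH$ be a set of at most $k$ prosumers with $\sum_{j\in\cH}\bar h_j(u)\ge\gamma k/4$ for every unit vector $u$. By Cauchy--Schwarz, $\sum_{j\in\cH}\bar h_j(u)^2\ge\gamma^2k/16\ge2k/K^2$. Part (c) then gives
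\begin{equation}\label{eq:curv}
\sum_{j\in\cH}\nabla^2H_j(y_j)\succeq\mu\mathbf I\qquad\text{whenever all }\|y_j\|\le K^2/100.
\end{equation}

Call the data of \eqref{eq:dispatch} \emph{admissible} if $\fl_0(\cR)\ge\gamma k/2-1$, $\|z\|\le\gamma k/8$, and at most one $\xi_j$ has norm greater than one. In an open market the data are admissible. They remain so when one set is replaced by $\{0\}$.

\begin{lemma}\label{lem:reserve}
For admissible data, \eqref{eq:dispatch} has a unique solution, and $\|y\|\le K^2/1000$. If $y'$ is the solution for other admissible data $(X'_j),z'$ with the same $\xi$, then
\begin{equation}\label{eq:stab}
\|y-y'\|\le\frac1\mu\Big\|z'+\sum_{j\in\cR}\nabla H_{X'_j}(y+\xi_j)\Big\|.
\end{equation}
\end{lemma}

\emph{Proof.} The solutions are the minimizers of the convex function $\Psi(y)=z^\top y+\sum_jH_j(y+\xi_j)$. If $\|\xi_j\|\le1$, Lemma~\ref{lem:wills}(a) gives $H_j(y+\xi_j)-H_j(\xi_j)\ge h_j(y)-2-\Theta$. For the possible exceptional index, the difference is at least $-\|y\|\ge h_j(y)-2\|y\|$. Since $|\cR|=k+1$,
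\[\Psi(y)-\Psi(0)\ge\frac{\gamma k}4\|y\|-2k(2+\Theta).\]
So minimizers exist and have norm at most $8(2+\Theta)/\gamma\le32T\ln K/\gamma\le K^2/1000$.

Apply \eqref{eq:curv} to $k$ members of $\cR$ with $\|\xi_j\|\le1$. It shows that $\Psi$ is $\mu$-strongly convex on the centred ball of radius $K^2/200$. The same holds for the primed data. This gives uniqueness and \eqref{eq:stab}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mech}}\label{app:mech}

\subsection{Feasibility, Budget Balance and Participation}
These are trivial in a closed market. In an open market, P1 follows from \eqref{eq:dispatch} and Lemmas~\ref{lem:wills}(a) and~\ref{lem:reserve}. The transfers \eqref{eq:bill} sum to $R$, which gives P3. For auction participants, P4 follows from Lemma~\ref{lem:auction}(c).

For reserves, $\E\|\xi_j\|\le\sigma\sqrt T\le1$, so
\begin{equation}\label{eq:Pbound}
0\le P_j\le2KT(K^2/1000+2+\Theta)\le K^4/10.
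\end{equation}
By Lemma~\ref{lem:sure}, $-p_j\ge K^4/2-K^4/10-2\ge1$. Since $v_j(q_j)\ge-1$, P4 holds.

\subsection{Truthfulness}
Fix the others' reports and the partition in Step 2. Let $i$ have type $(X_i,v_i)$ and report $(\hat X_i,\hat v_i)$. If $i\in\cA$, its report does not affect Step 3, and Lemma~\ref{lem:auction}(c) applies. So suppose that $i\in\cR_0\cup\cB_0$.

\emph{Case 1: $\hat X_i\not\subseteq X_i$.} If the market closes almost surely, the report yields zero, and P4 finishes the argument. Otherwise, because of Step 5, the market is open with $i\in\cR$ with positive probability.

Choose a unit vector $u$ with $h_{\hat X_i}(u)>h_{X_i}(u)$. For any $r$, there is positive probability that $\xi_i$ lies within distance one of $ru$ and is not reset. By Lemma~\ref{lem:reserve}, the point $x=y+\xi_i$ is then within $K^2$ of $ru$. For large $r$, convexity and Lemma~\ref{lem:wills}(a) give
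\[x^\top q_i\ge H_{\hat X_i}(x)-H_{\hat X_i}(0)\ge h_{\hat X_i}(x)-\Theta>h_{X_i}(x).\]
So $q_i\notin X_i$ with positive probability. Bills are bounded, so the expected utility is $-\infty$.

\emph{Case 2: $\hat X_i\subseteq X_i$.} Use the same random draws for both reports. The tests in Step 3 are monotone, and Step 4 does not involve $i$. So if the market opens under the misreport, it opens under the truth. By P4, it suffices to consider draws for which both open. If $i\in\cB$, Lemma~\ref{lem:auction}(c) applies.

Let $i\in\cR$. Then $z$, $R$ and $y_{-i}$ do not depend on its report. Put $\Delta=H_{X_i}-H_{\hat X_i}$ and, for each $\xi$,
\[\Delta^*=\sum_{u\in\cE}\Delta(y_{-i}+\xi_i+u),\qquad\Gamma=45\sqrt T\Delta^*.\]
By \eqref{eq:stab}, the truthful solutions $y$ and $y_{-l}$, $l\ne i$, all lie within $2/\mu\le1/(2\sqrt T)$ of $y_{-i}$. By Lemma~\ref{lem:wills}(d) and \eqref{eq:stab}, the misreport moves each of them by at most $\Gamma/\mu$. It has three effects:
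\begin{itemize}
\item The schedule $q_i$ moves, within $X_i$, by at most $\Gamma+2\Gamma/\mu\le2\Gamma$.
\item Each $P_l$ with $l\ne i$ changes by at most $2KT\,\E_\xi\Gamma/\mu\le\E_\xi\Gamma$.
\item The payment $P_i$ falls by exactly $K\,\E_\xi\Delta^*$.
\end{itemize}
Since $v_i$ is $1$-Lipschitz, \eqref{eq:bill} bounds the expected gain by
\[3\,\E_\xi\Gamma-\frac k{k+1}K\,\E_\xi\Delta^*\le(135\sqrt T-K/2)\,\E_\xi\Delta^*\le0.\]
This proves P5.

\subsection{Privacy}
We first record two tail bounds. An unclipped Laplacian $Z$ in dimension at most $T$ has $\E e^{\eps_0\|Z\|/6}\le2^T$. A standard Gaussian $Y$ in such a dimension has $\E e^{\|Y\|^2/4}\le2^T$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP[\|Z\|>N]\le\delta_0/n,\qquad\PP[\|Y\|>2\sqrt L]\le\delta_0/n.
\end{equation}

Fix a coalition $C$ and two profiles differing only at $i\notin C$. Primes refer to the second profile. Condition on the partition, the prosumer moved in Step 5, and the two lottery candidates. All of these can be drawn independently of the reports. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, $|C\cap\cR_0|\le t_0$ except with probability $e^{-\gamma^2k/32}\le\delta_0$. Assume that this holds.

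The view of $C$ is a function of its own reports and a transcript with nine items:
\begin{itemize}
\item the two noisy test values;
\item the price, the number $s$ and the lottery bit of the funding auction;
\item the price and the lottery bit of the main auction;
\item the pair $(y,(\xi_j)_{j\in C\cap\cR})$;
\item the bills $(p_j)_{j\in C\cap\cR}$.
\end{itemize}
Items after a closure are blank. We show that each item, given the earlier ones, satisfies the privacy inequality with parameters $(2\eps_0,4\delta_0)$. Basic adaptive composition, under which the parameters add \cite{dworkroth}, then gives $(18\eps_0,37\delta_0)$ in total and proves P2.

For the last two items, we may assume that both profiles have $\fl_{t_0}(\cR_0)\ge\gamma k/2$ and satisfy the conclusions of Lemma~\ref{lem:sure}. Indeed, the open histories at which a profile violates these conditions have probability zero under that profile. On them we may define its continuation to agree with that of the other profile.

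\emph{Tests.} The tested quantities change by at most one. For any quantity $f$ that changes by at most three, the unclipped densities of $\low(f)$ have ratio at most $e^{\eps_0}$. By \eqref{eq:tail}, clipping adds at most $3\delta_0$.

\emph{Prices.} By \eqref{eq:clear}, $Z=\Phi(\lambda)$, where $\Phi(\lambda)=\sum_jx_j(\lambda)-a\lambda$. The map $-\Phi$ is the Lipschitz gradient of a strongly convex function, so $\Phi$ is a bi-Lipschitz bijection. Without clipping, the density of $\lambda$ is almost everywhere a fixed constant times
\[\exp(-\eps_0\|\Phi(\lambda)\|/3)\,\det\Big(a\mathbf I+\sum_j\nabla^2g_j(\lambda)\Big).\]
We have $\|\Phi-\Phi'\|\le2$, and both $\nabla^2g_i$ and $\nabla^2g'_i$ lie between $0$ and $\mathbf I/\rho$. The density ratio is thus at most $e^{\eps_0}(1+1/(a\rho))^T\le e^{2\eps_0}$. Clipping adds at most $3\delta_0$.

\emph{The number $s$.} Given $\lambda$ and the profile, $Z$ and $W$ are determined. By \eqref{eq:clear}, $|W-W'|\le3$. Since $s=\low(W)-\gamma m/8$, the argument for the tests applies.

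\emph{Lottery bits.} If $s\le\ell$, the winning probability is the same for both profiles. Otherwise it lies in $[1/4,(1+\eps_0)/4]$ by Lemma~\ref{lem:auction}(b). Both outcomes have likelihood ratio at most $1+\eps_0$.

\emph{Reserve schedules.} Let $\cH=\cR_0\setminus(C\cup\{i\})$. The test ensures that $\sum_{j\in\cH}\bar h_j(u)\ge\gamma k/4$ for every unit $u$. So \eqref{eq:curv} applies to $\cH$, and $\gamma k/4\le|\cH|\le k$.

Let $\omega$ be the average of the unclipped $\xi_j$ over $\cH$. Condition on $\zeta_j=\xi_j-\omega$ for $j\in\cH$ and on $\xi_j$ for $j\notin\cH$. Then $\omega$ still has the density $\phi$ of $\mathcal N(0,\sigma^2\mathbf I/|\cH|)$. Define
\[\Omega=\{\omega:\text{all }\|\xi_j\|<1\},\qquad
\Omega_0=\Big\{\omega:\text{all }\|\xi_j\|\le\tfrac12,\ \|\omega\|\le2\sigma\sqrt{L/|\cH|}\Big\}.\]
By \eqref{eq:tail}, the overall probability that $\omega\notin\Omega_0$ is at most $\delta_0$.

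On $\Omega$ nothing is reset, and \eqref{eq:dispatch} reads $S(y+\omega)+D(y)=0$, where
\[S(x)=\sum_{j\in\cH}\nabla H_j(x+\zeta_j),\qquad D(y)=z+\sum_{j\in\cR\setminus\cH}\nabla H_j(y+\xi_j).\]
The map $S$ is common to both profiles. Its derivative is $8k$-Lipschitz and is at least $\mu\mathbf I$ on the centred ball of radius $K^2/200$. Given the prices, the two profiles differ in just one summand of $D$, possibly a summand of $z$. Hence $\|D-D'\|\le2$ and $\|\nabla D-\nabla D'\|\le2$.

The map $\omega\mapsto y$ is injective on $\Omega$, because $S$ is strongly monotone on that ball. By the implicit function theorem, its derivative is $-(A+B)^{-1}A$, where $A=\nabla S(y+\omega)\succeq\mu\mathbf I$ and $B=\nabla D(y)\succeq0$. So the part of the law of $y$ that comes from $\Omega$ has density
\begin{equation}\label{eq:density}
\phi(\omega)\,\frac{\det(A+B)}{\det A}.
\end{equation}

Take $\omega\in\Omega_0$ and its solution $y$. The map $\omega'\mapsto S(y+\omega')+D'(y)$ has norm at most $2$ at $\omega$. It is the gradient of a function that is $\mu$-strongly convex on the unit ball about $\omega$. It therefore vanishes at some $\omega'$ with $\|\omega'-\omega\|\le2/\mu$. Then $\omega'\in\Omega$, and $\omega'$ produces the same $y$ under the second profile.

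In units of the standard deviation of $\omega$, this shift has length
\[d\le\frac{2\sqrt k}{\mu\sigma}\le\frac{8\eps_0}{K^3\sqrt L}.\]
Hence $\ln(\phi(\omega)/\phi(\omega'))\le2\sqrt Ld+d^2/2\le\eps_0$. Also, $\|A-A'\|\le16k/\mu$ and $\|B-B'\|\le2$. On matrices that are at least $\mu\mathbf I$, the function $\ln\det$ is $T/\mu$-Lipschitz in operator norm. So the logarithms of the determinant factors in \eqref{eq:density} differ by at most
\[\frac T\mu\Big(\frac{32k}\mu+2\Big)\le\frac{34TK^{12}}k\le\eps_0.\]
The density ratio is thus at most $e^{2\eps_0}$ on the image of $\Omega_0$. The conditioned variables include the coalition's $\xi_j$ and have the same law under both profiles. Integrating over them gives the parameters $(2\eps_0,\delta_0)$.

\emph{Reserve bills.} Given the earlier items, $R$ and all $P_l$ are determined by the profile. The revenues differ only in the charge to $i$, so $|R-R'|\le3+\sqrt2K^8$. For $l\ne i$, \eqref{eq:stab} gives $\|y_{-l}-y'_{-l}\|\le2/\mu$ for every $\xi$. Hence
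\[|P_l-P'_l|\le4KT/\mu\le K^8/(250k).\]
If $i\in\cR$, then $|P_i-P'_i|\le K^4$ by \eqref{eq:Pbound}.

For $j\in C\cap\cR$, let $d_j$ be the transfer \eqref{eq:bill} under the first profile minus that under the second, for equal $\chi$. The bounds above give $|d_j|\le2K^8/k$. Extend $d$ to a vector on $\cR$ with sum zero by spreading $-\sum_{j\in C\cap\cR}d_j$ equally over $\cH$. Then
\[\|d\|^2\le4K^{16}\Big(\frac1k+\frac1{|\cH|}\Big)\le\frac{K^{17}}{50k},\qquad\text{so}\quad\frac{\|d\|}\sigma\le\frac{\eps_0}{\sqrt{KL}}.\]
Without clipping, the coalition's bills under the first profile with noise $\chi$ equal those under the second with noise $\chi+d$. By \eqref{eq:tail}, the log likelihood ratio of this Gaussian shift is at most $2\sqrt L\|d\|/\sigma+\|d\|^2/(2\sigma^2)\le\eps_0$, except with probability $\delta_0$. Clipping adds at most $3\delta_0$. This completes the proof of P2.

\subsection{Welfare}
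Assume \eqref{eq:liquid}, and let $q^*$ be socially optimal. We first show that the market opens with probability at least $1-2/n$.

The second test always passes, because $\fl_0(\cB_0)\ge\gamma n-2m\ge\gamma n/2+2N$.

For the first test, take a $\gamma/16$-net of the unit sphere with at most $K^T$ points. For a net point $u$, let $\kappa$ be the $t$-th largest of the numbers $\bar h_j(u)$, with $\kappa=1$ if $t=0$. By \eqref{eq:liquid},
\[\sum_{j\in\cI}h_j(u)\ge\gamma n,\qquad\sum_{j\in\cI}\min\{\bar h_j(u),\kappa\}\ge\gamma n+t\kappa.\]
By Hoeffding's inequality, none of the corresponding sums over $\cR_0$ falls more than $\gamma k/8$ below its mean, except with probability $2K^Te^{-\gamma^2k/32}\le1/n$. Deleting $t_0$ members removes at most $t_0\kappa$ from the second sum. So both terms in \eqref{eq:fl}, for $\cR_0$ and $t_0$, are at least $3\gamma k/4$ on the net. They are $k$-Lipschitz in $u$. Hence $\fl_{t_0}(\cR_0)\ge11\gamma k/16\ge\gamma k/2+2N$, and the test passes.

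For the funding auction, Hoeffding's inequality gives
\[\sum_{j\in\cA}v_j(q_j^*)\ge\gamma m/2,\qquad\Big\|\sum_{j\in\cA}q_j^*\Big\|^2\le2TmL,\]
except with probability $e^{-\gamma^2m/8}+2Te^{-L}\le1/n$. By Lemma~\ref{lem:auction}(a),
\[W\ge\frac{\gamma m}2-\frac{\gamma m}8-\frac{2TmL+N^2}a\ge\frac{\gamma m}4>F.\]
So closure has probability at most $2/n$ and costs at most $2$ in expectation.

Now suppose that the market is open. At most $2m$ prosumers lie outside $\cB$. Hence $z^*=\sum_{j\in\cB}q_j^*$ has norm at most $2m$, and $\fl_0(\cB)\ge\gamma n/2$. Put $\eta=4m/(\gamma n)\le1$. There are $x_j\in X_j$ with $\sum_{j\in\cB}x_j=-(1-\eta)z^*/\eta$, since this vector has norm at most $\gamma n/2$. The trades $(1-\eta)q_j^*+\eta x_j$ sum to zero over $\cB$, and their value is at least $\OPT-2m-2\eta n$.

In the main auction, $\rho n/2\le K^4k$ and $N^2/(2a)\le1$. Lemma~\ref{lem:auction}(a) therefore gives
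\[\sum_{j\in\cB}v_j(q_j)\ge W\ge\OPT-2m-8m/\gamma-K^4k-1.\]
The other prosumers contribute at least $-2m$. The expected loss is thus at most $4m+8m/\gamma+K^4k+3\le Km=K^8k$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Write $V=V_\tau$. Since $\tau$ is not critical, there are $0<\tau_-<\tau<\tau_+<1$ with $V_{\tau_-}=V_{\tau_+}=V$. Fix a chain \eqref{eq:chain} for $\tau_-$, ending at $U_d=V$ with $d\le T$. We claim that a sample of $n'$ independent types has the following two properties with probability tending to one as $n'\to\infty$.
\begin{enumerate}
\item[S1] Each $u_r$ is blocked in $U_{r-1}$, at level $\tau$, for the empirical distribution.
\item[S2] If $V\ne\{0\}$, the sets $X_j\cap V$, viewed in the space $V$, have $\fl_{\lfloor\tau_+n'\rfloor}\ge\gamma^*n'/2$. Here $\gamma^*>0$ does not depend on $n'$.
\end{enumerate}
Property S1 follows from the law of large numbers. For S2, consider the following functions of a unit vector $u\in V$:
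\[\E\,h_{X\cap V}(u),\qquad\max_{0\le\kappa\le1}\big(\E\min\{\bar h_{X\cap V}(u),\kappa\}-\tau_+\kappa\big).\]
Both are continuous. Both are positive because $V$ is $\tau_+$-tradable; for the second, divide the maximand by $\kappa$ and let $\kappa\downarrow0$. By compactness, they have a common lower bound $\gamma^*>0$. The integrands are bounded and uniformly Lipschitz in $(u,\kappa)$, so their empirical means converge uniformly. Deleting $\lfloor\tau_+n'\rfloor$ prosumers removes at most $\tau_+n'\kappa$ from the truncated sum. This proves S2.

\emph{Part (a).} Under S1, the profile satisfies the hypothesis of Proposition~\ref{prop}. All trades then lie in $V$, except with probability $(5n)^T\delta=o(1)$. When they do, the welfare is at most $\OPT(V)$, and it never exceeds $n$. Since $\OPT(V)\ge0$, the expected welfare is at most $\E\,\OPT(V)+o(n)$.

\emph{Part (b).} Let $b=\lceil n^{1/4}\rceil$ and $n'=n-b^2$. If $n'<\max\{t,3\}$, close the market. Otherwise proceed as follows.
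\begin{enumerate}
\item Choose $b$ disjoint random blocks of $b$ prosumers. Their members neither trade nor pay.
\item For each block, compute the largest $\tau$-tradable subspace of its empirical distribution. Let $\hat V$ be the most frequent result and $M$ its frequency.
\item If $\low(M)<b/2+2$, close. Otherwise publish $\hat V$, and close if $\hat V=\{0\}$.
\item Restrict the other $n'$ reports to $\hat V$. Run Algorithm~\ref{alg:2} on them in the space $\hat V$, with the same $t,\eps,\delta$ and with $\gamma=1/\ln n$.
\end{enumerate}
Block members have utility zero whatever they report, and nobody else influences $\hat V$. So P1 and P3--P5 follow from Theorem~\ref{thm:mech}, as does P2 for a prosumer outside the blocks.

Changing the report of a block member changes $M$ by at most one. If $\hat V$ can be published under either profile, it is the strict majority under both. The outcome of Step 3 is then the same function of $\low(M)$ under both profiles, so it is $(\eps_0,3\delta_0)$-private. Step 4 does not use the changed report again. This proves P2.

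For welfare, first suppose that $\opt(V)=0$. By P3 and P4, the welfare is nonnegative, and part (a) gives the limit.

Now suppose that $\opt(V)>0$. For a block satisfying S2, the subspace $V$ is empirically $\tau$-tradable. For a block satisfying S1, repeated use of \eqref{eq:perp} shows that every empirically $\tau$-tradable subspace lies in $V$. So each block returns $V$ with probability tending to one. By Markov's inequality, at least $0.9b$ blocks do so with probability tending to one. Since $N=O(\ln n)=o(b)$, the subspace $V$ is then published.

The remaining $n'$ types are independent draws from $\cD$. Because $\opt(V)>0$, groups of some fixed size have positive expected optimum in $V$. Splitting the prosumers into such groups and applying the law of large numbers shows that their optimum in $V$ is at least a positive constant times $n'$, with probability tending to one. Also, $t\le\lfloor\tau_+n'\rfloor$ for large $n$. Together with S2 and $\gamma\to0$, this shows that the restricted market satisfies \eqref{eq:liquid} with probability tending to one.

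Theorem~\ref{thm:mech} then bounds its loss by $\sqrt n\,(\ln n)^{O(1)}$. Since $n'/n\to1$, the expected welfare is at least $n\,\opt(V)-o(n)$. Part (a) gives the reverse inequality. \hfill$\square$

\end{document}
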